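# The Price of Spectral Risk in Long-Horizon Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-constrained reinforcement learning (RCRL) bounds spectral risk measures of discounted costs, and its existing global guarantees rest on a non-convex search over dual variables. We determine how much reward these constraints cost, compared with expectation constraints at the same thresholds, when the environment is recurrent and the horizon $H=1/(1-\gamma)$ is long. For every finite weakly communicating MDP, any number of constraints, and any strictly feasible thresholds, this price is $\kappa\sqrt H+o(\sqrt H)$, and we identify $\kappa$. For risk-averse spectra, either $\kappa>0$ or the price is bounded. For almost all thresholds, it is bounded even in continuous spaces, and it is exponentially small in finite unichain MDPs. At these thresholds, a feedback rule wrapped around a risk-neutral solver satisfies the risk constraints exactly and reaches the global optimum to the same accuracy, with no search over dual variables. Stationary policies on the original state space typically lose order $\sqrt H$, with a constant that we also compute.

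## 1 Introduction

Safe reinforcement learning usually limits the expected discounted sum of costs [1]. To control bad outcomes as well, RCRL replaces the expectation by conditional value at risk (CVaR) [2] or by a general spectral risk measure [3]. The resulting problem is non-convex, and its optimal policies depend on the history.

Kim et al. [4] split it into an inner problem on an augmented state space and an outer problem over dual variables. Their guarantee is asymptotic and assumes that both the augmented states and the dual variables form finite sets. A grid of dual variables grows exponentially with the number of constraints and the number of steps in the spectrum, and the extension beyond the tabular case was left open. This leaves two basic questions: what is the optimal value, and is the outer search needed to attain it?

We answer both for long horizons in environments where the effect of the current state is not permanent. Returns are then of order $H$ and fluctuate by order $\sqrt H$, which suggests a safety margin of order $\sqrt H$. However, an agent that watches its accumulated cost can repay each fluctuation later. To first order, repayment loses reward after bad luck and gains the same amount after good luck. The price of risk therefore depends mainly on how the *risk-neutral* trade-off between reward and cost bends at the thresholds. The results are the following.

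- **Reduction.** In general state and action spaces, an approximate risk-neutral solver yields a policy that satisfies all risk constraints exactly. For almost all thresholds, it loses only $O(1)$ beyond a multiple of the solver's error (Theorem 5.1). In finite unichain MDPs, linear programming gives error $e^{-\Omega(H)}$ (Theorem 5.2).
- **Exact price.** In finite weakly communicating MDPs, we find the coefficient of $\sqrt H$ at every strictly feasible threshold (Theorem 6.2). For risk-averse spectra, no order between $1$ and $\sqrt H$ occurs (Theorem 6.3). With one CVaR constraint, the coefficient is the same at all levels $\alpha\ge1/2$ (Corollary 6.4).
- **Value of augmentation.** We compute the $\sqrt H$ loss of stationary policies, which ignore the accumulated cost (Theorem 7.1).

## 2 Related Work

Methods for static risk can be grouped by their treatment of the dual variables. Bäuerle and Ott [5] and Bäuerle and Glauner [6] developed the bilevel formulation, Kim et al. [4] learn a distribution over dual variables, and Moghimi and Ku [7] alternate between the two levels. Ren, Ni and Kamgarpour [8] fix the dual variables and obtain a conservative problem, which is exact at the appropriate quantiles. Other methods treat the return as Gaussian [9] or track a remaining budget [10]. To our knowledge, none of these works determines the order of the price of risk.

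For average costs, Ross and Varadarajan [11] treated sample-path constraints in communicating MDPs by linear programming, which suggests a price of $o(H)$. Křetínský and Meggendorfer [12] studied CVaR of mean payoffs. Our results concern the finer scales, and they borrow several ideas. Time-sharing between policies appears in [13]. Our algorithm is a discounted, Markovian relative of re-solving in revenue management, where degeneracy separates bounded from square-root gaps to a fluid bound [14, 15]. Exponentially small gaps under non-degeneracy are known for restless bandits [16]. The subspace $W$ in Section 6 is analogous to Harrison's workload [17], and variance control at second order also occurs in feedback coding [18].

## 3 Backgrounds

### 3.1 Constrained Markov Decision Processes

Consider a model $\langle S,A,P,\rho,\gamma,R,\{C_i\}_{i=1}^N\rangle$ with Borel spaces $S$ and $A$. The reward $R$ and the costs $C=(C_1,\dots,C_N)$ are measurable functions of $(s,a,s')$ with values in $[0,1]$. Policies may use the history and private randomness. Write
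$$f=(R,C),\qquad G=(G_R,G_C)=\sum_{t\ge0}\gamma^tf_t,\qquad H=\frac1{1-\gamma}\ge2 .$$
Asymptotic notation refers to $H\to\infty$ with all other data fixed. Vector inequalities are coordinatewise, and $|\cdot|$ is the Euclidean norm.

### 3.2 Spectral Risk Measures

A spectrum is a nondecreasing $\sigma\ge0$ with $\int_0^1\sigma=1$, and $\mathcal R_\sigma(X)=\int_0^1F_X^{-1}(u)\sigma(u)\,du$. We assume $\sigma\in L^2$, which covers the CVaR, power and Wang measures used in [4].

The functional $\mathcal R_\sigma$ is monotone, translation equivariant, positively homogeneous and subadditive. It does not increase when $X$ is replaced by a conditional expectation [3, 19]. With $e_\sigma=\int_{1/2}^1\sigma-\frac12$, we also have
$$|\mathcal R_\sigma(X)-\mathcal R_\sigma(Y)|\le\|\sigma\|_{L^2}\|X-Y\|_{L^2},\qquad \mathcal R_\sigma(X)\ge\mathbb EX+e_\sigma\mathbb E|X-\mathbb EX|.\tag{1}$$
For the second bound, concavity gives $\int_{1-p}^1\sigma-p\ge2e_\sigma\min(p,1-p)$. Integrating over $x$ with $p=\mathbb P(X>x)$ bounds $\mathcal R_\sigma(X)-\mathbb EX$ below by $2e_\sigma\mathbb E|X-\mathrm{median}(X)|$, which suffices. We call $\sigma$ *risk-averse* if it is not constant, that is, if $e_\sigma>0$.

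For thresholds $Hb$ with $b\in\mathbb R^N$, the RCRL problem is
$$J^\sigma_H=\sup_\pi\{\mathbb EG_R:\ \mathcal R_{\sigma_i}(G_{C_i})\le Hb_i\ \ \forall i\}.$$
Let $J^0_H$, or $J^0_H(b)$, be the value under the constraints $\mathbb EG_C\le Hb$. The *price of risk* is
$$\mathrm{Price}_H=J^0_H-J^\sigma_H\ge0 .$$

### 3.3 Recurrence

A stationary policy is *$D$-mixing* with *rate* $\phi=(r,c)\in\mathbb R^{1+N}$ if some measurable $w:S\to[0,D]^{1+N}$ satisfies
$$\phi+w(s)=\mathbb E[f(s,a,s')+w(s')\mid s]\quad\text{for all }s.$$
Let $\mathcal K$ be the convex hull of these rates.

**Assumption 3.1.** There is $D\ge1$ such that, for every $\gamma$ and every policy, $\|\mathbb EG-H\phi\|_\infty\le D$ for some $\phi\in\mathcal K$.

The risk-neutral trade-off is the concave nondecreasing function
$$v(u)=\sup\{r:(r,c)\in\mathcal K,\ c\le u\}.$$
Throughout, $b$ is *strictly feasible*: some $(r,c)\in\mathcal K$ has $c_i<b_i$ for all $i$. The set $\Lambda\subset\mathbb R_+^N$ of supergradients of $v$ at $b$ is then nonempty and compact. Its elements are the risk-neutral Lagrange multipliers.

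A finite MDP is *unichain* if every stationary policy has one recurrent class. It is *weakly communicating* if every state that is recurrent under some stationary policy can be reached from every state. Unichain MDPs are weakly communicating. For a finite MDP, let $\mathcal M$ be the polytope of distributions $\mu$ on $S\times A$ with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)$. Write $r(\mu)$ and $c(\mu)$ for the mean reward and costs.

**Lemma 3.2.** *Assumption 3.1 holds in both of the following cases.*

*(a) Every stationary policy is $D$-mixing. This is so if $P(\cdot|s,a)\ge\nu/D$ for a fixed probability measure $\nu$, and, for some $D$, in every finite unichain MDP.*

*(b) The MDP is finite and weakly communicating, and $D$ is large enough. Then $\mathcal K=\{(r(\mu),c(\mu)):\mu\in\mathcal M\}$.*

*Under the assumption, $Hv(b)-O(1)\le J_H^0\le Hv(b)+D(1+\|\lambda\|_1)$ for every $\lambda\in\Lambda$.*

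Appendix A contains this proof and all later ones. Assumption 3.1 is in force from here on.

## 4 Proposed Method

A *plan* is a finite list of $D$-mixing policies with convex weights, and its rate is the weighted average of their rates. To run a plan on a time interval, use its policies one after another, each for its share of the interval's discounted weight. Switching times are rounded up to integers.

Choose $\Delta>0$ so that every point of $\mathcal U=b+[-\Delta,\Delta]^N$ is strictly feasible. An *$\varepsilon$-solver* measurably assigns to each $u\in\mathcal U$ a plan of at most $N+2$ policies, with rate $(r,c)$, and an estimate $\hat c(u)$ such that
$$\hat c(u)\le u,\qquad\|c-\hat c(u)\|_\infty\le\varepsilon,\qquad r\ge v(u)-\varepsilon .$$
This is an ordinary risk-neutral task, and the plan may violate its constraints by $\varepsilon$. Solvers exist for every $\varepsilon>0$: round $u$ down to a fine grid and apply Carathéodory's theorem.

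Divide time into epochs of length $\ell=\lceil H\rceil$, and put $q=\gamma^\ell$ and $L=H(1-q)$. Then $1/8\le q\le1/e$, $L\ge H/2$ and $qL\ge H/10$. Each epoch repays the overrun of the previous one.

> **Algorithm 1: Budget Repayment**
>
> **Input:** an $\varepsilon$-solver and an initial debt $x\in\mathbb R^N$ with $\|x\|_\infty\le L\Delta$.
>
> Set $u_0=b-x/L$. For $k=0,1,2,\dots$:
> 1. Run the solver's plan for $u_k$ during epoch $k$.
> 2. Record the overrun $O_k=\sum_{j<\ell}\gamma^jC_{k\ell+j}-L\hat c(u_k)$.
> 3. Set $u_{k+1}=b-\mathrm{clip}(O_k)/(qL)$, clipping each coordinate to $[-qL\Delta,qL\Delta]$.

Fix $\bar\sigma\ge\max_i\|\sigma_i\|_{L^2}$ and define
$$D_1=(N+2)(D+1),\qquad\delta=4D\sqrt H\,e^{-\Delta^2H/(1600D^2)},\qquad\eta=\bar\sigma\delta,\qquad\bar\varepsilon=\varepsilon+\frac{D_1+\eta}H .$$
To measure how $v$ bends, choose $\lambda\in\Lambda$, $p\in[1,2]$ and $K\ge0$ with
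$$v(u)\ge v(b)+\lambda\cdot(u-b)-K|u-b|^p\quad\text{on }\mathcal U,\tag{2}$$
and put $\omega=K[200N(D^2/H+\bar\varepsilon^2)]^{p/2}$. One can always take $p=1$. By Alexandrov's theorem on twice differentiability of concave functions, one can take $p=2$ for almost every $b$.

**Lemma 4.1.** *Let $\bar\varepsilon\le\Delta/20$. From any initial state, Algorithm 1 satisfies*
$$G_C=Hb-x+T-\sum_kq^kL\,(u_k-\hat c(u_k)),\qquad\|T_i\|_{L^2}\le\delta\ \ \forall i,\tag{3}$$
$$\mathbb EG_R\ge Lv(b-x/L)+qH(v(b)-\omega)-2(1+\|\lambda\|_1)\bar\varepsilon H.\tag{4}$$
*Statement (3) does not use the solver's reward guarantee.*

## 5 Typical Thresholds: Reduction to Risk-Neutral Safe RL

### 5.1 General State and Action Spaces

**Theorem 5.1.** *Let $\bar\varepsilon\le\Delta/20$. Algorithm 1 with $x=\eta\mathbf 1$ satisfies every risk constraint, and*
$$J^\sigma_H-\mathbb EG_R\le J^0_H-\mathbb EG_R\le3(1+\|\lambda\|_1)\bar\varepsilon H+H\omega .$$
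*This bound is $O(\varepsilon H+\sqrt H)$ for every $b$ and $O(\varepsilon H+1)$ for almost every $b$. Consequently, $\mathrm{Price}_H=O(\sqrt H)$ for every $b$, and $\mathrm{Price}_H=O(1)$ for almost every $b$.*

The solver is a black box. Any accuracy guarantee of the above form, including one obtained with function approximation, becomes a guarantee against the global RCRL optimum. The policy depends on the spectra only through $\bar\sigma$.

The theorem also solves the outer problem of [4] to this accuracy. That problem selects convex functions $g_i$ and imposes $\mathbb Eg_i(G_{C_i})+\int_0^1g_i^*(\sigma_i(u))\,du\le Hb_i$. For bounded spectra, take $\bar\sigma=\max_i\|\sigma_i\|_\infty$ and
$$g_i(z)=\bar\sigma\,(z-Hb_i+\eta)_+ .$$
The integral equals $Hb_i-\eta$, and $\mathbb Eg_i(G_{C_i})\le\bar\sigma\delta=\eta$ by (3). So our policy is feasible for this one explicit dual variable.

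### 5.2 Tabular Setting

**Theorem 5.2.** *Let the MDP be finite and unichain, with $D$ as in Lemma 3.2(a). Suppose that $u\mapsto J_H^0(u)$ is finite and affine on $\mathcal U$, and that $\bar\varepsilon\le\Delta/20$ for $\varepsilon=D/H$. With a solver based on the usual discounted linear program, Algorithm 1 satisfies every risk constraint and*
$$J^0_H-\mathbb EG_R\le\frac{4\bar\sigma D\sqrt H}{\Delta}\exp\Big(-\frac{\Delta^2H}{1600D^2}\Big).$$
*For every $b$ outside a finite union of hyperplanes, the hypotheses hold for some $\Delta>0$ and all large $H$. Hence $\mathrm{Price}_H\le e^{-\Omega(H)}$ for these $b$.*

The work per epoch is polynomial in the size of the original MDP, including $N$. For $\mathrm{CVaR}_\alpha$, one can take $\bar\sigma=(1-\alpha)^{-1/2}$, so the bound even allows $1-\alpha=e^{-cH}$ for small $c>0$.

## 6 Arbitrary Thresholds: The Exact Price of Risk

In this section, the MDP is finite and weakly communicating. No uniqueness or non-degeneracy is assumed.

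### 6.1 Noise That Cannot Be Repaid for Free

Let $\mathcal M^*$ be the optimal set of the program $v(b)=\max\{r(\mu):\mu\in\mathcal M,\ c(\mu)\le b\}$. Let $\mathcal E\subset S\times A$ be the union of the supports of its elements, and let $\mathcal M_{\mathcal E}$ be the face of $\mathcal M$ supported on $\mathcal E$. The set $\Lambda$ is now a polytope. Put
$$h(z)=\max_{\lambda\in\Lambda}\lambda\cdot z,\qquad W=\mathrm{span}(\Lambda-\Lambda),$$
and let $\Pi_W$ be the orthogonal projection onto $W$. For small $z$, we have $v(b-z)=v(b)-h(z)$.

**Lemma 6.1.** *There is $y:S\to W$ such that*
$$\zeta(s,a,s')=\Pi_W(C(s,a,s')-b)+y(s')-y(s)$$
*has mean zero under $P(\cdot|s,a)$ for all $(s,a)\in\mathcal E$. On possible transitions from $\mathcal E$, $\zeta$ does not depend on the choice of $y$.*

Thus optimal actions cannot steer the costs along $W$. Set $\zeta=0$ outside $\mathcal E$, and let $\Sigma_\mu=\mathbb E_{\mu,P}[\zeta\zeta^\top]$, which is linear in $\mu$.

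### 6.2 Limit Theorem

For a square-integrable random vector $Z$, define the convex program
$$\Gamma(Z)=\inf\{\mathbb Eh(Z-X):\ X\in L^2,\ \mathcal R_{\sigma_i}(X_i)\le0\ \ \forall i\}.\tag{5}$$
Here $X$ is the part of the noise that the agent keeps, and $Z-X$ is the part that it repays. The dual program uses a *random* Lagrange multiplier:
$$\Gamma(Z)=\max\Big\{\mathbb E[\tilde\lambda\cdot Z]:\ \tilde\lambda\in\Lambda\text{ a.s.},\ \ \mathbb E[\tilde\lambda_i\mathbf 1_F]\le\mathbb E[\tilde\lambda_i]\int_{1-\mathbb P(F)}^1\sigma_i\ \text{ for all $i$ and events $F$}\Big\}.\tag{6}$$

The agent can also shape the noise by choosing when to use which optimal actions. Measure time by $\tau=1-\gamma^t$. A *schedule* is a progressively measurable process $(\mu_\tau)_{\tau\in[0,1]}$ in $\mathcal M_{\mathcal E}$, on a filtered space with an $N$-dimensional Brownian motion $B$, whose average $\bar\mu=\int_0^1\mu_\tau d\tau$ satisfies
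$$\mathbb Er(\bar\mu)=v(b),\qquad\mathcal R_{\sigma_i}(c_i(\bar\mu))\le b_i\ \ \forall i .$$
For example, every constant in $\mathcal M^*$ is a schedule.

**Theorem 6.2.** *For any square-integrable spectra and any strictly feasible $b$,*
$$\lim_{H\to\infty}\frac{\mathrm{Price}_H}{\sqrt H}=\kappa:=\inf_{\text{schedules }\mu}\Gamma(Z^\mu),\qquad Z^\mu=\int_0^1\sqrt{1-\tau}\;\Sigma_{\mu_\tau}^{1/2}\,dB_\tau .$$

The next theorem says when $\kappa$ vanishes. Its criterion can be checked by linear programming.

**Theorem 6.3 (Dichotomy).** *Let all spectra be risk-averse, and put $\varsigma^2=\min_{\mu\in\mathcal M^*}\operatorname{tr}\Sigma_\mu$. If $\varsigma>0$, then $\kappa>0$. If $\varsigma=0$, then $\mathrm{Price}_H=O(1)$.*

For one constraint, the optimization over schedules can be solved explicitly. Let $Z_0$ be a standard normal variable.

**Corollary 6.4.** *Let $N=1$ and $\Lambda=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$, and suppose $\varsigma>0$. Then*
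$$\kappa=\frac{\varsigma}{\sqrt2}\,\Gamma(Z_0)\le\frac{(\lambda_+-\lambda_-)\,\varsigma}{2\sqrt\pi}.$$
*Equality holds if and only if $\int_{1/2}^1\sigma\ge\lambda_+/(\lambda_++\lambda_-)$. In particular, it holds for $\mathrm{CVaR}_\alpha$ at every level $\alpha\ge1/2$.*

## 7 Stationary Policies and Sharpness

Implementations often restrict the policy to the original state, as in the experiments of [4]. Let $J^{\rm stat}_H$ be the RCRL value over stationary policies. In a finite unichain MDP, let $\varsigma_i(\mu)^2$ be the asymptotic variance of the $i$th cost under a stationary policy with invariant state-action distribution $\mu$.

**Theorem 7.1.** *In a finite unichain MDP,*
$$\lim_{H\to\infty}\frac{J^0_H-J^{\rm stat}_H}{\sqrt H}=\frac1{\sqrt2}\min_{\mu\in\mathcal M^*}\max_{\lambda\in\Lambda}\sum_i\lambda_i\,\varsigma_i(\mu)\,\mathcal R_{\sigma_i}(Z_0).$$

Whenever this constant is positive and Theorem 5.2 applies, feedback on the accumulated cost reduces the loss from order $\sqrt H$ to $e^{-\Omega(H)}$.

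Four examples show that the orders are sharp and that recurrence is needed. Each has one risk-averse constraint.

**Exponential price.** Let $S=\{0,1\}$ and $R=C=s'$. Two actions lead to state $1$ with probabilities $1/4$ and $3/4$. At $b=1/2$, Theorem 5.2 applies and $J_H^0=H/2$. Every policy has $G_C\ge(1-1/e)H$ with probability at least $4^{-\ell}$. By (1), $\mathrm{Price}_H\ge e^{-O(H)}$.

**Square-root price.** In the same model, take $b=3/4$. Then $\Lambda=[0,1]$ and $\varsigma^2=3/16$. For $\mathrm{CVaR}_\alpha$ with $\alpha\ge1/2$, we get $\kappa=\sqrt3/(8\sqrt\pi)$.

**Constant price.** Let $S=\{0,1\}$, with $\rho$ uniform and $b=1/2$. Staying gives $R=C=s$, and moving to the other state gives $R=0$ and $C=1$. This MDP is communicating, $J_H^0=H/2$, and $v(u)=u$ near $b$. A feasible policy whose expected discounted number of moves is $m$ loses at least $m$. It also has $\|G_C-Hs_0\|_{L^2}\le H\sqrt m$, so (1) forces $\sqrt m\ge e_\sigma/\|\sigma\|_{L^2}$. The price is $\Theta(1)$.

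**Linear price without recurrence.** Take two absorbing states, with $R=C=1$ and $R=C=0$. One initial action reaches each with probability $1/2$, and the other reaches the second surely. At $b=1/4$, the probability $p$ of the first state must satisfy $\int_{1-p}^1\sigma\le1/4+o(1)$. This keeps $p$ a constant below $1/4$, so the price is $\Theta(H)$.

## 8 Conclusions and Limitations

In recurrent environments with long horizons, spectral risk constraints at typical thresholds reduce to expectation constraints plus feedback. At kinks of the risk-neutral trade-off, they can carry a square-root price, which we determined exactly for finite MDPs.

The guarantees improve with $H$ and do not give arbitrary accuracy at a fixed discount factor. The numerical constants are not optimized and are too large to be informative at $\gamma=0.99$. Irreversible failures fall outside Assumption 3.1. The limiting constant in the bounded regime and the best exponent in Theorem 5.2 remain open.

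## A Proofs

We first record what happens when a plan is run.

**Lemma A.1.** *Run a plan with $m$ policies and rate $\phi$ on $I=[t_1,t_2)$, where $t_2\le\infty$. Then*
$$\sum_{t\in I}\gamma^{t-t_1}(f_t-\phi)=M+e,\qquad\|e\|_\infty\le m(D+1),$$
*where $M$ is a discounted sum of bounded martingale differences. Given the history at $t_1$, $\mathbb EM_i^2\le D^2H$ and $\mathbb P(|M_i|\ge z)\le2e^{-z^2/(2D^2H)}$.*

*Proof.* Take $t_1=0$. While a policy with data $(\phi',w)$ is used,
$$\xi_t=f_t-\phi'+w(s_{t+1})-w(s_t)$$
is a martingale difference. Each coordinate has conditional range at most $D+1\le2D$. Since $\sum\gamma^{2t}\le H$, orthogonality and the Azuma–Hoeffding inequality give the bounds on $M=\sum\gamma^t\xi_t$.

On a subinterval starting at $t'$, summation by parts writes $\sum\gamma^t(w(s_t)-w(s_{t+1}))$ as $\gamma^{t'}$ times the difference between $w(s_{t'})$ and an average of values of $w$. Each coordinate is thus at most $D$ in absolute value. Rounding changes each policy's discounted weight by at most one. ∎

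### A.1 Proof of Lemma 3.2

(a) Every discounted occupancy measure is attained by a stationary policy [20, Ch. 6]. Apply the preceding telescoping argument to that policy and take expectations. Under the minorization, the transition operator contracts the span seminorm by $1-1/D$, so the Poisson equation has a solution of span at most $D$. In a finite unichain MDP, the fundamental matrix is continuous on the compact set of stationary policies. Poisson solutions are therefore uniformly bounded.

(b) Each vertex of $\mathcal M$ is the invariant distribution on a recurrent class of a deterministic policy [21]. Extend this policy by following shortest paths to that class. The result, which we call a *vertex policy*, is unichain. There are finitely many, so they are $D$-mixing for a common $D$. Conversely, integrating the Poisson equation against an invariant distribution shows that every rate comes from $\mathcal M$.

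A normalized discounted occupancy measure satisfies the equations of $\mathcal M$ up to $O(1/H)$. By Hoffman's error bound for linear systems, it lies within $O(1/H)$ of $\mathcal M$. Enlarging $D$ gives the assumption.

Finally, suppose $\mathbb EG_C\le Hb$. The rate in Assumption 3.1 has $c\le b+(D/H)\mathbf 1$, so $r\le v(b)+D\|\lambda\|_1/H$. This gives the upper bound on $J_H^0$. For the lower bound, run on $[0,\infty)$ a plan that is feasible and $1/H$-optimal for $b-(D_1/H)\mathbf 1$, and apply Lemma A.1. ∎

### A.2 Proofs of Lemma 4.1 and Theorem 5.1

*Proof of Lemma 4.1.* By Lemma A.1, $O_k=M_k+e_k$ with $\|e_k\|_\infty\le\varepsilon H+D_1\le\Delta H/20$. Put $T_k=O_k-\mathrm{clip}(O_k)$. The clipping level is at least $\Delta H/10$, so $|T_{k,i}|\le(|M_{k,i}|-\Delta H/20)_+$. Therefore
$$\mathbb ET_{k,i}^2\le\int_0^\infty4z\,e^{-(z+\Delta H/20)^2/(2D^2H)}dz\le4D^2He^{-\Delta^2H/(800D^2)}.$$
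Since $\sum q^k\le2$, the vector $T=\sum q^kT_k$ has $\|T_i\|_{L^2}\le\delta$. The update rule gives
$$\sum_{k\ge1}q^kL(u_k-b)=T-\sum_{k\ge0}q^kO_k.\tag{7}$$
Substituting into $G_C=\sum q^k(L\hat c(u_k)+O_k)$ and using $\sum q^kL=H$ proves (3).

For the reward, Lemma A.1 gives
$$\mathbb EG_R\ge\sum_kq^kL\,\mathbb Ev(u_k)-\varepsilon H-2D_1 .$$
Apply (2) to the terms with $k\ge1$, whose total weight is $qH$. Each coordinate of (7) has mean at most $\delta+2(\varepsilon H+D_1)\le2\bar\varepsilon H$ in absolute value. Moreover,
$$\mathbb E|u_k-b|^2\le(10/H)^2\,\mathbb E|O_{k-1}|^2\le200N(D^2/H+\bar\varepsilon^2).$$
Jensen's inequality gives $K\,\mathbb E|u_k-b|^p\le\omega$, and (4) follows. ∎

*Proof of Theorem 5.1.* By (1), (3) and $\hat c(u)\le u$,
$$\mathcal R_{\sigma_i}(G_{C_i})\le Hb_i-\eta+\bar\sigma\delta=Hb_i .$$
Since $|u_0-b|^2\le4N\bar\varepsilon^2$, inequality (2) gives $Lv(u_0)\ge L(v(b)-\omega)-\|\lambda\|_1\eta$. Combine this with (4), Lemma 3.2 and $D+\eta\le\bar\varepsilon H$. The two rates follow from $p=1$ and $p=2$. Taking $\varepsilon=1/H$ gives the bounds on the price. ∎

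### A.3 Proof of Theorem 5.2

In this proof, $H\lambda$ denotes the gradient of $J^0_H$ on $\mathcal U$. The function is nondecreasing with values in $[0,H]$, so $\lambda\ge0$ and $\|\lambda\|_1\le1/(2\Delta)$. By concavity, every policy satisfies
$$\mathbb EG_R-\lambda\cdot(\mathbb EG_C-Hu)\le J_H^0(u),\qquad u\in\mathcal U.\tag{8}$$
Let $\pi_u$ be a stationary risk-neutral optimum at $u$. It attains equality in (8), and it has $\mathbb EG_{C_i}=Hu_i$ whenever $\lambda_i>0$. In particular, it is optimal for the reward $R-\lambda\cdot C$. At the states it visits, it therefore uses only actions that are greedy for that reward. Make it greedy at the other states too.

Let the solver return $\pi_u$ and $\hat c(u)=\mathbb E^{\pi_u}G_C/H$. This estimate is within $D/H$ of the cost rate, so (3) applies. With $x=\eta\mathbf 1$, feasibility follows as before.

Algorithm 1 uses only greedy actions, so it also attains equality in (8). The last sum in (3) vanishes in every coordinate with $\lambda_i>0$. Hence
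$$J_H^0-\mathbb EG_R=\lambda\cdot(\eta\mathbf 1-\mathbb ET)\le2\|\lambda\|_1\eta\le\eta/\Delta .$$

For the last claim, write the discounted linear program in standard form, with normalized occupancies and slacks. The determinant of each candidate basis is a polynomial in $\gamma$, so it is either identically zero or nonzero for all $\gamma<1$ near $1$. In the latter case, each basic variable is affine in $u$ with coefficients rational in $\gamma$. Unless it vanishes identically, multiplying it by a suitable power of $1-\gamma$ makes it converge to a nonzero affine function of $u$.

Exclude the zero sets of these finitely many limits. Around any other $b$, there is a fixed box on which no basic variable changes sign when $H$ is large. Dual feasibility does not involve $u$. A basis that is optimal at $b$ is therefore optimal on the whole box, and $J_H^0$ is affine there. ∎

### A.4 Proof of Lemma 6.1 and Properties of $\Gamma$

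*Proof of Lemma 6.1.* By linear programming duality, each $\lambda\in\Lambda$ has a function $w_\lambda$ with
$$\mathcal A_\lambda(s,a):=v(b)+\lambda\cdot(c(s,a)-b)-r(s,a)+w_\lambda(s)-Pw_\lambda(s,a)\ge0 .$$
Here $r(s,a)$ and $c(s,a)$ are one-step means. Complementary slackness gives $\mathcal A_\lambda=0$ on $\mathcal E$. Subtracting two of these identities shows that, on $\mathcal E$, the function $(\lambda-\lambda')\cdot(c-b)$ has the form $\psi-P\psi$. Such differences $\lambda-\lambda'$ span $W$, which yields $y$.

For uniqueness, suppose $\psi(s)=P\psi(s,a)$ on $\mathcal E$. Take $\mu\in\mathcal M^*$ with support $\mathcal E$. Stationarity gives $\mathbb E_{\mu,P}(\psi(s')-\psi(s))^2=0$, so
$$\psi(s')=\psi(s)\quad\text{on every possible transition from }\mathcal E.\tag{9}$$
Apply this to the difference of two choices of $y$. ∎

We note two further facts. First, averaging $\zeta$ gives
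$$\Pi_W(c(\mu)-b)=0\quad\text{for }\mu\in\mathcal M_{\mathcal E}.\tag{10}$$
Second, strict complementarity provides a dual solution $(\lambda^\circ,w_{\lambda^\circ})$ with $\mathcal A_{\lambda^\circ}>0$ outside $\mathcal E$. By averaging dual solutions, we can take $\lambda^\circ$ in the relative interior of $\Lambda$.

**Lemma A.2.** *The value $\Gamma(Z)$ depends only on the law of $Z$, and the infimum in (5) may be restricted to bounded functions of $Z$. The map $\Gamma$ is positively homogeneous, monotone in convex order, and Lipschitz in the Wasserstein-1 distance. Formula (6) holds.*

*Proof.* Conditioning preserves the constraints in (5), and $h$ is convex. Replacing $X$ by $\mathbb E[X|Z]$ shows that only the law of $Z$ matters. Conditioning both $X$ and $Z$ gives monotonicity. By (1), truncating $X$ and subtracting a small constant preserves feasibility. Homogeneity and the Lipschitz property follow from those of $h$.

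For (6), write $\mathbb Eh(Z-X)=\max_{\tilde\lambda}\mathbb E[\tilde\lambda\cdot(Z-X)]$. The $\Lambda$-valued random vectors form a convex, weakly compact subset of $L^2$, so Sion's minimax theorem exchanges the infimum and the maximum. The inner infimum equals $\mathbb E[\tilde\lambda\cdot Z]$ if
$$\mathbb E[\tilde\lambda_iY]\le\mathbb E[\tilde\lambda_i]\,\mathcal R_{\sigma_i}(Y)\quad\text{for all $i$ and }Y\in L^2,$$
and it is $-\infty$ otherwise. Taking $Y=\mathbf 1_F$ gives the conditions in (6). Conversely, those conditions give the displayed inequality for bounded $Y$ by integration over level sets, and then for all $Y$ by (1). ∎

### A.5 Proof of Theorem 6.2: Lower Bound

By Lemma 3.2, we may replace $J_H^0$ by $Hv(b)$. Choose feasible policies $\pi_H$ within $1$ of optimal. Theorem 5.1 gives $Hv(b)-\mathbb EG_R=O(\sqrt H)$.

**Step 1: a pathwise inequality.** For $\lambda\in\Lambda$, the variables
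$$\xi^\lambda_t=R_t-v(b)-\lambda\cdot(C_t-b)+w_\lambda(s_{t+1})-w_\lambda(s_t)+\mathcal A_\lambda(s_t,a_t)$$
are bounded martingale differences. Summing them gives
$$Hv(b)-G_R=-\lambda\cdot(G_C-Hb)-\sum_t\gamma^t\xi_t^\lambda+\sum_t\gamma^t\mathcal A_\lambda(s_t,a_t)+O(1).\tag{11}$$
Take expectations at $\lambda^\circ$ and use $\mathbb EG_C\le Hb$. Since $\mathcal A_{\lambda^\circ}>0$ outside $\mathcal E$,
$$\mathbb E\sum_t\gamma^t\mathbf 1\{(s_t,a_t)\notin\mathcal E\}=O(\sqrt H).\tag{12}$$

On $\mathcal E$, the mean-zero variable $\xi_t^\lambda-\xi_t^{\lambda^\circ}+(\lambda-\lambda^\circ)\cdot\zeta_t$ has the form $\psi(s_{t+1})-\psi(s_t)$, so it vanishes by (9). By (12) and orthogonality, its discounted sum over all $t$ has $L^2$ norm $O(H^{1/4})$.

Put $Z_H=H^{-1/2}\sum\gamma^t\zeta_t$ and $X_H=H^{-1/2}(G_C-Hb)$. For each vertex $\lambda$ of $\Lambda$, (11) now gives
$$\frac{Hv(b)-G_R+\sum_t\gamma^t\xi_t^{\lambda^\circ}}{\sqrt H}+\lambda^\circ\cdot Z_H\ \ge\ \lambda\cdot(Z_H-X_H)-O_{L^2}(H^{-1/4}).$$
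Maximize over the finitely many vertices, and then take expectations. Since $X_H$ is feasible in (5),
$$\frac{Hv(b)-\mathbb EG_R}{\sqrt H}\ge\Gamma(Z_H)-O(H^{-1/4}).\tag{13}$$

**Step 2: the limits of $Z_H$.** For $\tau\in[0,1]$, let $\delta_{(s,a)}$ denote a point mass and define
$$Z_H(\tau)=H^{-1/2}\!\!\sum_{t:\,1-\gamma^{t+1}\le\tau}\!\!\gamma^t\zeta_t,\qquad Q_H(\tau)=H^{-1}\!\!\sum_{t:\,1-\gamma^{t+1}\le\tau}\!\!\gamma^t\delta_{(s_t,a_t)} .$$
The process $Q_H$ is increasing and has total mass $\tau+O(1/H)$. The martingale $Z_H(\cdot)$ has jumps $O(H^{-1/2})$ and uniformly bounded fourth moments. Its predictable quadratic variation is $\int_0^\tau(1-\tau')\,d\Sigma_{Q_H(\tau')}+O(1/H)$.

The pair is therefore tight [22, Thm. VI.4.13], with continuous limits $(Z(\cdot),Q)$. By uniform integrability, the martingale identities pass to the limit. So $Z(\cdot)$ is a martingale in the joint filtration, with quadratic variation $\int_0^\tau(1-\tau')\Sigma_{\mu_{\tau'}}d\tau'$. Here $\mu$ is a progressively measurable derivative of the Lipschitz process $Q$. By the representation theorem for continuous martingales [23, Thm. 3.4.2], $Z(1)=Z^\mu$ on an extension of the space.

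It remains to check that $\mu$ is a schedule. For each state $s'$, the partial sums of
$$\gamma^t\big(\mathbf 1\{s_t=s'\}-P(s'|s_t,a_t)\big)$$
are a martingale of size $O_{L^2}(\sqrt H)$ plus $O(1)$. Hence $\mu_\tau\in\mathcal M$ almost everywhere, and (12) gives $\mu_\tau\in\mathcal M_{\mathcal E}$. Also, $G/H-(r,c)(Q_H(1))\to0$ in $L^2$. Thus $\mathbb Er(\bar\mu)=v(b)$, and (1) gives $\mathcal R_{\sigma_i}(c_i(\bar\mu))\le b_i$.

Along each convergent subsequence, Lemma A.2 gives $\Gamma(Z_H)\to\Gamma(Z^\mu)\ge\kappa$. With (13), this proves the lower bound. ∎

### A.6 Proof of Theorem 6.2: Upper Bound

Take $\Delta$ small enough that $v(b-z)=v(b)-h(z)$ for $\|z\|_\infty\le\Delta$. Apply Lemma 4.1 with $\varepsilon=1/H$ and $p=1$. From any state and any admissible debt $x$, Algorithm 1 satisfies
$$G_C\le Hb-x+T,\qquad\|T_i\|_{L^2}\le\delta,\qquad\mathbb EG_R\ge Hv(b)-h(x)-C_0\sqrt H,\tag{14}$$
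where $C_0$ is a constant. Fix a schedule $\mu$.

**Step 1: discretizing the schedule.** A fixed triangulation writes each $\nu\in\mathcal M_{\mathcal E}$ as a convex combination of vertices. The corresponding vertex policies form the *plan of $\nu$*.

Fix $n$, put $\theta=1/(n+2)$, and extend $B$ beyond time $1$. Choose $\nu_0\in\mathcal M^*$ and define
$$\nu_k=n\int_{(k-1)/n}^{k/n}\mu_\tau\,d\tau\quad(1\le k\le n),\qquad\chi_k=\sqrt n\,(B_{(k+1)/n}-B_{k/n})\quad(0\le k\le n).$$
Each $\chi_k$ is standard normal and independent of $(\nu_0,\chi_0,\dots,\chi_{k-1},\nu_k)$.

Let block $k$ be $[k\theta,(k+1)\theta)$ in the clock $\tau$. When the plan of $\nu$ is run on this block, its vertices $\mu^j$ occupy subintervals $I_j$. Define
$$V_k(\nu)=\sum_j\Sigma_{\mu^j}\int_{I_j}(1-\tau)\,d\tau=\theta(1-k\theta)\Sigma_\nu+O(\theta^2),\qquad Z^n=\sum_{k=0}^nV_k(\nu_k)^{1/2}\chi_k .$$
Then $Z^n$ is an Itô integral with a bounded integrand. By Lebesgue differentiation, this integrand converges almost everywhere to that of $Z^\mu$. Hence $Z^n\to Z^\mu$ in $L^2$ as $n\to\infty$.

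**Step 2: simulating it in the MDP.** Keep $n$ fixed. Let $X$ be a bounded function of $Z^n$ that is feasible in (5). In each block $k\le n$, with endpoints rounded to integer times, the agent runs the plan of $\nu_k$. Let $Z_{H,k}$ be the sum of $H^{-1/2}\gamma^t\zeta_t$ over that block.

Given the starting state and $\nu_k$, the ergodic theorem and the martingale central limit theorem show that $Z_{H,k}$ converges in law to $\mathcal N(0,V_k(\nu_k))$. Second moments are uniformly bounded, so the convergence holds in Wasserstein-1 distance.

The agent generates the sequence $(\nu_k,\chi_k)$ privately, as follows. Given the past at the start of block $k$, couple $Z_{H,k}$ with a standard normal $\chi_k$ so as to minimize $\mathbb E|Z_{H,k}-V_k(\nu_k)^{1/2}\chi_k|$. These couplings can be chosen measurably [24, Cor. 5.22]. After observing $Z_{H,k}$, draw $\chi_k$ from the coupling. For $k<n$, then draw $\nu_{k+1}$ from its conditional law in Step 1.

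The simulated sequence has exactly the law of Step 1. By dominated convergence,
$$\mathbb E\Big|\sum_{k=0}^nZ_{H,k}-Z^n\Big|\to0 .$$

Let $(Y_R,Y_C)$ be the discounted totals over these blocks. Put $\bar\nu=\theta\sum_{k=0}^n\nu_k$ and $\Xi=H^{-1/2}(Y_C-Hc(\bar\nu))$. By Lemma A.1, $\Xi$ is uniformly sub-Gaussian, $\mathbb E\Xi\to0$, and
$$\mathbb EY_R=(1-\theta)Hv(b)+O(1).$$

Each vertex policy spends $O(1)$ expected steps outside $\mathcal E$. Lemma 6.1 and (10) therefore give $\Pi_W\Xi-\sum_kZ_{H,k}\to0$ in $L^1$. Since $h(z+z')=h(z)+\lambda^\circ\cdot z'$ for $z'\perp W$, it follows that
$$\mathbb Eh(\Xi-X)\to\mathbb Eh(Z^n-X).\tag{15}$$

**Step 3: repayment.** The last block starts at a time $t$ with $\theta_H:=\gamma^t=\theta+O(1/H)$. From then on, run Algorithm 1 with the debt $x$ given by
$$\theta_Hx=\sqrt H(\Xi-X)+(\theta_H-\theta)Hb+\mathbf 1 .$$
If $\|x\|_\infty>L\Delta$, use debt zero instead. This event has probability $e^{-\Omega(H)}$, and returns are at most $H$, so its effect is $o(1)$ in $L^2$.

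By (14) and $c(\nu_0)\le b$, the total cost satisfies
$$G_C\le H\theta\big(2b+n\,c(\bar\mu)\big)+\sqrt HX-\mathbf 1+o_{L^2}(1),$$
where $\bar\mu=\frac1n\sum_{k=1}^n\nu_k$ has its original law. Subadditivity and (1) give $\mathcal R_{\sigma_i}(G_{C_i})\le Hb_i-1+o(1)$. The policy is therefore feasible for large $H$.

By (14) and (15),
$$\limsup_{H\to\infty}\frac{Hv(b)-\mathbb EG_R}{\sqrt H}\le\mathbb Eh(Z^n-X)+\frac{C_0}{n+2}.$$
Take the infimum over $X$, let $n\to\infty$ using Lemma A.2, and take the infimum over schedules. ∎

### A.7 Proofs of Theorem 6.3 and Corollary 6.4

**Case 1: $\varsigma>0$.** Since $\lambda^\circ$ is relatively interior, $h(z)\ge\lambda^\circ\cdot z+a_1|\Pi_Wz|$ for some $a_1>0$. Also, vectors in $W$ vanish in every coordinate with $\lambda_i^\circ=0$.

If $X$ is feasible in (5), then (1) gives $-\mathbb EX_i\ge e_{\sigma_i}\mathbb E|X_i-\mathbb EX_i|$. Hence $-\mathbb EX_i\ge\frac{e_{\sigma_i}}{1+e_{\sigma_i}}\mathbb E|X_i|$, and so $-\lambda^\circ\cdot\mathbb EX\ge a_2\mathbb E|\Pi_WX|$ for some $a_2>0$. Since $Z^\mu$ is centered and takes values in $W$, the triangle inequality gives
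$$\Gamma(Z^\mu)\ge\min(a_1,a_2)\,\mathbb E|Z^\mu| .$$

For every schedule, $\mathbb E\bar\mu\in\mathcal M^*$. Thus $\tau\mapsto\mathbb E\operatorname{tr}\Sigma_{\mu_\tau}$ has integral at least $\varsigma^2$, and it is bounded by a constant $a_3$. It follows that
$$\mathbb E|Z^\mu|^2=\int_0^1(1-\tau)\,\mathbb E\operatorname{tr}\Sigma_{\mu_\tau}\,d\tau\ge\frac{\varsigma^4}{2a_3}.$$
Fourth moments are bounded uniformly over schedules. Hölder's inequality then bounds $\mathbb E|Z^\mu|$ away from zero, so $\kappa>0$.

**Case 2: $\varsigma=0$.** Choose $\mu^*\in\mathcal M^*$ with $\Sigma_{\mu^*}=0$. Repaying noise outside $W$ may create noise in $W$, so we postpone repayment until discounting makes this harmless.

Run the plan of $\mu^*$ in each epoch, and put $U_k=\sum_{t<k\ell}\gamma^t(C_t-c(\mu^*))$. By Lemma A.1, $U_k$ is a martingale plus $O(1)$, and Doob's inequality gives $\mathbb E\sup_k|U_k|=O(\sqrt H)$. On the support of $\mu^*$, we have $\zeta=0$. Each epoch spends $O(1)$ expected steps outside this support. Lemma 6.1 and (10) therefore give
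$$\mathbb E\sup_k|\Pi_WU_k|=O(1).$$

Let $k^*$ be the first $k$ with $\|U_k\|_\infty\ge q^kL\Delta/32$ or $q^k\le H^{-1/2}$. Then $k^*=O(\log H)$, and
$$\mathbb Eq^{k^*}\le H^{-1/2}+\frac{32\,\mathbb E\sup_k|U_k|}{L\Delta}=O(H^{-1/2}).$$

At epoch $k^*$, start Algorithm 1 with debt $x=q^{-k^*}(U_{k^*}+\mathbf 1)$. Let $O$ be the preceding epoch's overrun relative to $Lc(\mu^*)$. Since $q\ge1/8$,
$$\|x\|_\infty\le L\Delta/4+8\|O\|_\infty+8\sqrt H .$$
A union bound over the $O(\log H)$ epochs shows that $x$ is admissible except with probability $e^{-\Omega(H)}$. On that event, use debt zero.

By (14), $G_C\le Hb-\mathbf 1+o_{L^2}(1)$, so the policy is feasible for large $H$. Optional stopping and (14) give
$$Hv(b)-\mathbb EG_R\le\mathbb Eh(U_{k^*})+C_0\sqrt H\,\mathbb Eq^{k^*}+O(1).$$
Finally, $\mathbb Eh(U_{k^*})\le\lambda^\circ\cdot\mathbb EU_{k^*}+O(\mathbb E|\Pi_WU_{k^*}|)=O(1)$, again by optional stopping. ∎

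*Proof of Corollary 6.4.* Here $W=\mathbb R$. By (10) and the vanishing of $\mathcal A_{\lambda^\circ}$ on $\mathcal E$, we have $\mathcal M_{\mathcal E}=\mathcal M^*$. Every schedule therefore has quadratic variation at least $\varsigma^2/2$. By the Dambis–Dubins–Schwarz time change and optional stopping, $Z^\mu$ dominates $\varsigma Z_0/\sqrt2$ in convex order. A constant schedule attains this law, so Lemma A.2 gives the formula for $\kappa$.

Without the constraints on events, the maximum in (6) for $Z_0$ is $(\lambda_+-\lambda_-)/\sqrt{2\pi}$. Its unique maximizer equals $\lambda_+$ when $Z_0>0$ and $\lambda_-$ otherwise.

For this multiplier, the largest value of $\mathbb E[\tilde\lambda\mathbf 1_F]$ at a given $\mathbb P(F)$ is piecewise linear, with one break at $1/2$. The bound in (6) is concave and agrees with it at $0$ and $1$. The multiplier is thus admissible exactly when $\frac{\lambda_+}2\le\frac{\lambda_++\lambda_-}2\int_{1/2}^1\sigma$. ∎

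### A.8 Proof of Theorem 7.1

For a stationary policy $\pi$ with invariant distribution $\mu^\pi$, Lemma A.1 gives
$$G_{C_i}=Hc_i(\mu^\pi)+\sum_t\gamma^t\xi_{t,i}+O(1).$$
The conditional variance of $\xi_{t,i}$ is a bounded function of $s_t$, with stationary mean $\varsigma_i(\mu^\pi)^2$. This mean is continuous in $\pi$ and depends only on the policy on its recurrent class. By compactness, it is a continuous function of $\mu^\pi$.

Apply the telescoping argument of Lemma A.1 to the conditional variance, with discount $\gamma^2$. The predictable quadratic variation is then $H\varsigma_i(\mu^\pi)^2/2+O_{L^2}(\sqrt H)$, uniformly in $\pi$. The martingale central limit theorem applies along every convergent sequence of policies, and normalized fourth moments are bounded. By (1) and compactness, uniformly in $\pi$,
$$\mathcal R_{\sigma_i}(G_{C_i})=Hc_i(\mu^\pi)+\sqrt H\,z_i(\mu^\pi)+o(\sqrt H),\qquad z_i(\mu)=\varsigma_i(\mu)\mathcal R_{\sigma_i}(Z_0)/\sqrt2.\tag{16}$$
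Also, $\mathbb EG_R=Hr(\mu^\pi)+O(1)$.

For the upper bound, fix $\mu\in\mathcal M^*$ and $\epsilon>0$. By Hoffman's bound, there are optimal solutions $\mu_H\to\mu$ at the thresholds $b-(z(\mu)+\epsilon\mathbf 1)/\sqrt H$. Each is the invariant distribution of a stationary policy. By (16), these policies are eventually feasible, and they lose $\sqrt H\,h(z(\mu)+\epsilon\mathbf 1)+O(1)$. Let $\epsilon\to0$ and minimize over $\mu$.

For the lower bound, (16) and the supergradient inequality show that a feasible stationary policy loses at least $\sqrt H\,h(z(\mu^\pi))-o(\sqrt H)$. For policies within $1$ of $J_H^{\rm stat}$, the upper bound implies that every limit point of $\mu^\pi$ lies in $\mathcal M^*$. Continuity of $z$ completes the proof. ∎
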